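# Trimmed Subordinators and the Limits of the Negative Binomial Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Remove the $r\ge1$ largest jumps up to time 1 from a driftless subordinator with infinite Lévy measure, and divide the remaining jumps by the smallest one removed. For an $\alpha$-stable subordinator, Ipsen and Maller showed that the result is a negative binomial point process, whose total $T$ has an explicit transform. We bound how closely any other subordinator can imitate this. If its Lévy density is nonincreasing and $T$ has an exponential moment, then the characteristic function of $T$ differs from the stable one by at least a negative power of the frequency, along a sequence of frequencies tending to infinity. Examples show that the power can be arbitrarily large. Consequently, among subordinators with nonincreasing Lévy density, the law of the largest component of $\mathrm{PD}_\alpha^{(r)}$ alone characterises the stable one. With no regularity assumption, we show that the normalised trimmed jumps have the law of a normalised negative binomial process only in the stable case.

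## 1 Introduction

Poisson–Dirichlet laws owe their tractability to special properties of the stable and gamma subordinators. For each new generalisation one would like to know how much of the theory depends on those properties. We take up this question for the trimmed laws of Ipsen and Maller (2016), hereafter IM.

Let $S$ be a driftless subordinator with infinite Lévy measure, and let $\Delta S_1^{(1)}\ge\Delta S_1^{(2)}\ge\cdots$ be its jumps up to time 1. Write ${}^{(r)}S_1$ for $S_1$ less its $r$ largest jumps, and put
$$V_n^{(r)}=\frac{\Delta S_1^{(r+n)}}{{}^{(r)}S_1},\qquad {}^{(r)}T=\frac{{}^{(r)}S_1}{\Delta S_1^{(r)}}.$$
When $S$ is $\alpha$-stable, the law of $(V_n^{(r)})_{n\ge1}$ is called $\mathrm{PD}_\alpha^{(r)}$. The case $r=0$ is due to Kingman (1975). For $r\ge1$ the starting point of IM is the formula
$$\mathrm E\,e^{-\lambda\,{}^{(r)}T}=\Big(1+\int_0^1(1-e^{-\lambda x})\,\alpha x^{-\alpha-1}\,dx\Big)^{-r}.\tag{1.1}$$
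It goes back to Darling (1952) for $r=1$; see Pitman and Yor (1997, Prop. 11). IM recognised in it the negative binomial point process of Gregoire (1984), and derived their stick-breaking formulae from that process. Later developments are in Ipsen and Maller (2017) and Maller and Shemehsavar (2023). In their Remark 2.2, IM propose trimming other subordinators too.

The converses to (1.1) that we know of are asymptotic. They assume that the ratio converges as time tends to zero or infinity, and conclude that a tail is regularly varying. See Bingham and Teugels (1981) for random walks, Kevei and Mason (2014) for subordinators, and the discussion in Ipsen, Kevei and Maller (2018). They draw no conclusion from the law at a single time.

Here the time and $r$ are fixed, and we prove three results.

- Among all the subordinators above, only the stable ones have a negative binomial representation of $(V_n^{(r)})$ (Theorem 2.1).
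- Suppose that the Lévy density is nonincreasing and ${}^{(r)}T$ has an exponential moment. Unless $S$ is $\alpha$-stable, the error in (1.1) at $\lambda=i\omega$ cannot decay faster than every power of $\omega$ (Theorem 2.2, the main result).
- Non-stable self-decomposable subordinators achieve arbitrarily high powers (Theorem 2.3).

The law of the largest Poisson–Dirichlet component is known to change its analytic form at the points $1/n$; see Derrida and Flyvbjerg (1987) and the recursions of Perman (1993). For ${}^{(r)}T$ the corresponding points are the integers. The idea behind Theorem 2.2 is that the singularity at $n$ records the moment $\mathrm E S_1^{-(r+n)\alpha}$ of the *untrimmed* subordinator, up to a factor that depends on its large jumps. Section 3 applies the theorem to convergence along subsequences.

## 2 Ratios of Jumps of a Trimmed Subordinator

Fix $r\in\mathbb N=\{1,2,\dots\}$ and $\alpha\in(0,1)$, and abbreviate $T={}^{(r)}T$. Let $\Lambda$ be the Lévy measure of $S$. For $y,v>0$ and $\operatorname{Re}\lambda\ge0$ put
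$$N(y)=\Lambda(y,\infty),\qquad f(v)=\inf\{y>0:N(y)\le v\},$$
$$\Psi(\lambda)=\int(1-e^{-\lambda x})\Lambda(dx),\qquad L(\lambda)=e^{-\Psi(\lambda)},\qquad \Phi(\lambda)=\mathrm Ee^{-\lambda T}.$$
Also write $m(p)=\mathrm ES_1^{-p}$.

We call $\Lambda$ *$\alpha$-stable* if $N(y)=cy^{-\alpha}$ for some $c>0$. A superscript $\circ$ refers to the case $N(y)=y^{-\alpha}$. Thus $\Phi^\circ$ is given by (1.1), and
$$m^\circ(p)=\frac{\Gamma(1+p/\alpha)}{\Gamma(1+p)\,\Gamma(1-\alpha)^{p/\alpha}},\qquad\operatorname{Re}p>0.\tag{2.1}$$

We realise the ordered jumps as $f(\Gamma_i)$, where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit Poisson process. Given $\Gamma_r=v$, the jumps left after trimming form a Poisson process. Its intensity $\Lambda_v$ is the image under $f$ of Lebesgue measure on $(v,\infty)$.

### 2.1 Trimmed Laws with a Negative Binomial Representation

Call a measure $\xi$ on $(0,\infty)$ *admissible* if it is infinite and $\int(1\wedge x)\,\xi(dx)<\infty$. Given a random admissible $\xi$, let $M$ be a Poisson process with intensity $\xi$. Denote by $\mathcal P(\xi)$ the unconditional law of the ranked points of $M$ divided by their sum.

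The law of $(V_n^{(r)})$ is then $\mathcal P(\Lambda_{\Gamma_r})$. The negative binomial process $\mathcal{BN}(r',\Pi)$ gives $\mathcal P(\zeta\Pi)$, with $\zeta$ a Gamma$(r',1)$ variable. To compare the two, we need to know what normalisation forgets. Let $\theta_c$ be the map induced on measures by $x\mapsto cx$.

**Proposition 2.1.** *The law $\mathcal P(\xi)$ determines $\mathrm EF(\xi)$ for every bounded measurable $F$ that is invariant under all $\theta_c$.*

**Remark 2.1.** For nonrandom intensities, uniqueness up to scale is known; see Pitman (2003, Sect. 4.1). The proof below adapts the usual Laplace functional argument for the uniqueness of the directing measure of a Cox process.

**Proof of Proposition 2.1:** Put $D(\xi)=e^{-\xi(e,\infty)/2}-e^{-\xi(1,\infty)/2}$. Since $s\mapsto e^{-\xi(e^s,\infty)/2}$ is a distribution function, $\int_0^\infty D(\theta_c\xi)\,dc/c=1$. Hence
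$$Q(\cdot)=\mathrm E\int_0^\infty\mathbf 1_{\{\theta_c\xi\in\cdot\}}D(\theta_c\xi)\,\frac{dc}c$$
is a probability measure, and $\int F\,dQ=\mathrm EF(\xi)$ for invariant $F$.

For continuous $u$ of compact support with $0\le u\le\frac12$, set
$$G(M)=\prod_{x\in M}\big(1-u(x)-\tfrac12\mathbf 1_{\{x>e\}}\big)-\prod_{x\in M}\big(1-u(x)-\tfrac12\mathbf 1_{\{x>1\}}\big)\ge0.$$
Then $\mathrm E(G(M)\mid\xi)=D(\xi)e^{-\xi(u)}$. So the Laplace functional of $Q$ at $u$ equals $\mathrm E\int G(\theta_cM)\,dc/c$. This integral is unchanged when $M$ is dilated, so its expectation depends only on $\mathcal P(\xi)$. Analytic continuation in a scalar multiple of $u$ removes the restriction $u\le\frac12$. Thus $Q$ is determined. $\square$

**Theorem 2.1.** *Let $\Lambda$ be any admissible measure.*

(i) *The law of $(V_n^{(r)})$ equals $\mathcal P(\zeta\Pi)$, for some random $\zeta>0$ and nonrandom admissible $\Pi$, if and only if*
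$$\Lambda(dx)=cx^{-1-\beta}\mathbf 1_{\{0<x<b\}}\,dx,\tag{2.2}$$
*where $c>0$, $0\le\beta<1$, $0<b\le\infty$, and $b<\infty$ if $\beta=0$.*

(ii) *One can take $\zeta$ to be Gamma$(r',1)$ if and only if $\Lambda$ is stable and the representation has $r'=r$.*

**Proof of Theorem 2.1:** For a measure of bounded support, let $\xi^*$ be the dilation whose support has supremum 1. Suppose that $\mathcal P(\Lambda_{\Gamma_r})=\mathcal P(\zeta\Pi)$. By Proposition 2.1, $\Pi$ has bounded support, so we may take $\Pi=\Pi^*$. The same proposition gives
$$\Lambda_{\Gamma_r}^*\overset{\rm D}=\zeta\Pi.\tag{2.3}$$
In particular $\Lambda_v^*$ is a multiple of $\Pi$ for almost every $v$.

If $\Lambda$ had an atom, $f$ would be constant on an interval. There $\Lambda_v^*\{1\}$ would vary with $v$, while the nonzero restriction of $\Lambda_v^*$ to $(0,1)$ would not. So $\Lambda$ and $\Pi$ are diffuse, and for $\Lambda$-almost every $y$ there is a number $z(y)>0$ with
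$$\Lambda(yB)=z(y)\Pi(B),\qquad B\subset(0,1).\tag{2.4}$$

Suppose that $\Lambda(y_1,y_2)=0$, where $y_1<y_2$ and $y_2$ is in the support of $\Lambda$. Letting $y\to y_2$ in (2.4) gives $\Pi(y_1/y_2,1)=0$, contrary to $\Pi=\Pi^*$. The support is therefore an interval with endpoints 0 and $b\le\infty$. By continuity of $N$, (2.4) holds for all $y<b$, with $z$ positive and continuous.

For $x<1$, (2.4) gives $z(xy)\Pi(B)=z(y)\Pi(xB)$. So $z(xy)/z(y)$ depends on $x$ alone, and $z(y)$ is a multiple of some power $y^{-\beta}$. Then $\Pi(xB)=x^{-\beta}\Pi(B)$, which makes $u^\beta\Pi(du)$ a multiple of $du/u$. This proves (2.2), and admissibility gives the restrictions on $\beta$ and $b$.

Conversely, under (2.2),
$$\Lambda_v^*(dx)=(\beta v+cb^{-\beta})\,x^{-1-\beta}\mathbf 1_{\{0<x<1\}}\,dx.$$
This completes (i). By (2.3), $\zeta$ must be distributed as a multiple of $\beta\Gamma_r+cb^{-\beta}$. That is a gamma variable exactly when $b=\infty$, and its shape is then $r$. $\square$

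**Remark 2.2.** The trimmed gamma subordinator proposed by IM therefore has no negative binomial representation. Neither does their trimmed $\mathrm{PD}(\alpha,\theta)$ law, $\theta>0$. In that case the rescaled directing measure is proportional to $x^{-1-\alpha}e^{-yx}dx$ on $(0,1)$, where $y$ is the $r$th largest jump. Its shape is random, so (2.3) fails.

### 2.2 The Distribution of the Total near the Integers

From here on we use only the law of $T$, under the following conditions.

- **(M)** $\Lambda$ has a nonincreasing density $\rho$, taken right-continuous.
- **(E)** $\mathrm Ee^{sT}<\infty$ for some $s>0$.

Condition (M) covers every self-decomposable subordinator, including the gamma, generalised gamma, Dickman and truncated stable ones. Condition (E) is automatic if (1.1) holds.

Write $\rho(x)=\pi(x,\infty)$ for a measure $\pi$, and put
$$k(y)=y\rho(y),\qquad\Theta(y)=N(y)+k(y)=\int_{(y,\infty)}b\,\pi(db).$$
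The function $\Theta$ is nonincreasing. The $r$th largest jump has density $N^{r-1}e^{-N}\rho/\Gamma(r)$, and conditioning on it gives
$$\Phi(\lambda)=\frac1{\Gamma(r)}\int_0^\infty N(y)^{r-1}L(\lambda/y)\,e^{-A(y,\lambda)}\rho(y)\,dy,\qquad A(y,\lambda)=\int_y^\infty e^{-\lambda x/y}\rho(x)\,dx.\tag{2.5}$$
Integration by parts gives $|A(y,i\omega)|\le2k(y)/\omega$ for $\omega>0$. Constants $C$ may change from line to line.

**Proposition 2.2.** *Assume (M) and (E).*

(i) *For $K\ge4$ and $\operatorname{Re}\lambda\ge0$, $\lambda\neq0$, we have $\operatorname{Re}\Psi(\lambda)\ge(1-2/K)\,\Theta(K/|\lambda|)$.*

(ii) *For all $y>0$, $\int_0^yx\rho(x)\,dx\le Cy(1+N(y))$.*

(iii) *If $L(\lambda)=O(\lambda^{-p})$ as $\lambda\to+\infty$, and $0<q<p$, then*
$$|L(i\nu)|+\nu\Big|\frac d{d\nu}L(i\nu)\Big|\le C\nu^{-q},\qquad\nu>0.$$

**Proof of Proposition 2.2:** (i) We have $\Psi(\lambda)=\int b\,h(\lambda b)\,\pi(db)$, where $h(z)=\int_0^1(1-e^{-zu})\,du$. In the right half-plane, $\operatorname{Re}h\ge0$ and $|h(z)-1|\le2/|z|$. Restrict the integral to $b>K/|\lambda|$.

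(ii) Put $\tau(y)=y^{-1}\int_0^yx\rho(x)\,dx$, the conditional mean of $T$ given $\Delta S_1^{(r)}=y$. If $y'<y$ and $N(y')\le N(y)+1$, then $\tau(y')\ge\tau(y)-1$. By Jensen's inequality,
$$\mathrm Ee^{sT}\ge e^{s(\tau(y)-1)}\,\mathrm P\big(N(y)<\Gamma_r<N(y)+1\big)\ge e^{s(\tau(y)-1)-N(y)-1}/r!.$$
Take logarithms.

(iii) Split the integral defining $\Psi(\nu')$ at $K/\nu$ and use (ii):
$$\Psi(\nu')\le N(K/\nu)+CK\,\frac{\nu'}\nu\,\big(1+N(K/\nu)\big).$$
Take $\nu'=\nu/K^2$ with $K$ large. By (i), for each $q'<p$ we get $\operatorname{Re}\Psi(i\nu)\ge q'\log\nu-C$ for $\nu\ge1$. Taking instead $\nu'=\nu$ and $K=4$ gives $\Psi(\nu)\le C(1+\operatorname{Re}\Psi(i\nu))$.

Finally, $|th'(it)|\le C(1\wedge t)\le Ch(t)$ for $t>0$, so $\nu|\frac d{d\nu}\Psi(i\nu)|\le C\Psi(\nu)$. These three bounds prove the claim for $\nu\ge1$. For $\nu<1$ the left side is bounded. $\square$

For $n\ge0$ define
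$$p_n=(r+n)\alpha,\qquad I_n(\lambda)=\int_0^\infty N(y)^{r-1}k(y)^n\,L(\lambda/y)\,\rho(y)\,dy.$$
Let $\mathcal H=\{\operatorname{Re}\lambda\ge0,\ |\lambda|\ge4\}$. On $\mathcal H$ we have $|L(\lambda/y)|\le e^{-\Theta(y)/2}$. So $I_n$ is bounded and continuous on $\mathcal H$, and analytic in its interior. In the stable case,
$$I_n^\circ(\lambda)=\alpha^{n+1}\Gamma(p_n)\,m^\circ(p_n)\,\lambda^{-p_n}.\tag{2.6}$$

We next recover $I_n$ from the law of $T$ near the integer $n\ge1$. Fix a smooth function $w$ supported in $[n-\frac12,n+\frac12]$ and equal to 1 on $[n-\frac14,n+\frac14]$. Write $w(t)=\int\check w(s)e^{-ist}ds$. For a finite measure $\mu$, with $\hat\mu(\omega)=\int e^{-i\omega t}\mu(dt)$, put
$$W_n[\mu](\omega)=\big\langle\partial^n\mu,\ w(t)e^{-i\omega t}\big\rangle=\int\check w(s)\,(i\omega')^n\,\hat\mu(\omega')\,ds,\qquad\omega'=\omega+s.\tag{2.7}$$
Here $\partial$ is the distributional derivative. Let $P_T$ be the law of $T$.

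**Proposition 2.3.** *Assume (M) and (E), and let $n\ge1$. Suppose that $N(y)=O(y^{-\alpha})$ as $y\to\infty$ and $L(\lambda)=O(\lambda^{-p_{n-1}})$ as $\lambda\to+\infty$. Then, as $\omega\to\infty$,*
$$W_n[P_T](\omega)=\frac{(-1)^ne^{-in\omega}}{n!\,\Gamma(r)}\,I_n(i\omega)+o(\omega^{-p_n}).\tag{2.8}$$

**Proof of Proposition 2.3:** Since $p_n=p_{n-1}+\alpha$ and $\alpha<1$, we can choose $q\in(0,p_{n-1})$ and $\varepsilon\in(0,\frac16)$ so that, with $\eta=\omega^{-\varepsilon}$,
$$R:=\omega^{-1-q}\,\eta^{-3(r+n+1)}=o(\omega^{-p_n}).$$
We show that the error in (2.8) is $O(R)$.

Call a quantity *negligible* if it is $O(\omega^{-K})$ for every $K$. The first expression in (2.7) is at most $C\omega^n|\mu|(\operatorname{supp}w)$ in modulus. In the second, the range $|s|>\omega/2$ is negligible whenever the total variation of $\mu$ is polynomially bounded in $\omega$. In Fourier estimates we may therefore assume $\omega/2\le\omega'\le3\omega/2$.

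*Step 1: discarding small $y$.* The set where $\Theta(\eta y)\le\eta^{-1/2}$ is an interval $[y_*,\infty)$ with $y_*>0$. For large $\omega$, Proposition 2.2(i) bounds both $|L(i\omega'/y)e^{-A(y,i\omega')}|$ and $k(y)^n|L(i\omega/y)|$ by $Ce^{-\Theta(\eta y)/4}$. For $y<y_*$ this is at most
$$C\exp\big(-\eta^{-1/2}/8\big)\,e^{-N(y)/8}.$$
So $y<y_*$ contributes negligibly to both sides of (2.8).

From now on let $y\ge y_*$, and put $c_y=y\rho(\eta y)$. Then
$$\max\{N(y),\,k(y),\,c_y\}\le\eta^{-1}\Theta(\eta y)\le C\eta^{-3}(1\wedge y^{-\alpha}).\tag{2.9}$$
For $y\le1/\eta$ the last inequality follows from the definition of $y_*$. For $y>1/\eta$ it follows from $\Theta(x)\le3N(x/2)=O(x^{-\alpha})$. In particular $c_y/\omega\to0$ uniformly in $y$.

Divide $[y_*,\infty)$ into blocks $[Y,2Y]$, where $Y=2^jy_*$. Since $0<q<p_n$,
$$\sum_Y(1\wedge Y^{-p_n})\,Y^q\le C\tag{2.10}$$
uniformly in $y_*$. With (2.9) and Proposition 2.2(iii), this gives
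$$\frac1\omega\int_{y_*}^\infty N(y)^{r-1}c_y^{\,n+1}\,|L(i\omega'/y)|\,\rho(y)\,dy=O(R).\tag{2.11}$$

*Step 2: splitting the jumps.* Given $\Delta S_1^{(r)}=y$, the variable $T$ is infinitely divisible with Lévy density $y\rho(yt)$ on $(0,1)$. Let $H_y$ be the finite measure with density $\min\{y\rho(yt),c_y\}$ on $(0,1)$, and let $h_y$ be its mass. Then
$$\partial H_y=c_y\delta_0-k(y)\delta_1-\pi_y,\tag{2.12}$$
where $\pi_y$ is the image under $b\mapsto b/y$ of $y\pi$ restricted to $(\eta y,y]$. The total variation of (2.12) is $2c_y$, so $|\hat H_y(\omega')|\le2c_y/\omega'$.

The rest of the Lévy density generates a variable $Z_y$, with law $\ell_y$, whose jumps are at most $\eta$. Proposition 2.2(ii) gives $\mathrm EZ_y\le C\eta^{1/2}$. Hence
$$\mathrm Ee^{Z_y/\eta}\le\exp\big((e-1)\mathrm EZ_y/\eta\big)\le\exp(C\eta^{-1/2}),$$
and $\mathrm P(Z_y>\frac14)$ is negligible, uniformly in $y$.

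The conditional law of $T$ is
$$e^{-h_y}\sum_{j\ge0}\ell_y*H_y^{*j}/j!.\tag{2.13}$$
Comparison with the integrand of (2.5) shows that
$$e^{-N(y)-h_y}\,\hat\ell_y(\omega')=L(i\omega'/y)\,e^{-A(y,i\omega')-\hat H_y(\omega')}=L(i\omega'/y)\big(1+O(c_y/\omega)\big).\tag{2.14}$$

*Step 3: the terms $j\ne n$.* A term of (2.13) with $j<n$ reaches the support of $w$ only when $Z_y\ge\frac12$. These terms are therefore negligible.

By (2.14), the terms with $j>n$, multiplied by $e^{-N(y)}$, have total Fourier transform at most $C|L(i\omega'/y)|(c_y/\omega)^{n+1}$ in modulus. By (2.7) and (2.11) they contribute $O(R)$.

*Step 4: the term $j=n$.* Expand $\partial^n(\ell_y*H_y^{*n})=\ell_y*(\partial H_y)^{*n}$ using (2.12). Products containing $c_y\delta_0$ again need $Z_y\ge\frac12$ to reach the support of $w$, and are negligible.

The product $(-k(y))^n\,\ell_y*\delta_n$, tested against $w(t)e^{-i\omega t}$, gives $(-k(y))^ne^{-in\omega}\hat\ell_y(\omega)$ up to a negligible error. By (2.14) and (2.11), its integral over $y$ is the main term of (2.8), plus $O(R)$.

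The remaining products contain $l\ge1$ factors $\pi_y$. By (2.14) and (2.11) once more, it suffices to prove that $\sum_Y|J_Y|=O(R)$, where
$$J_Y=\int_Y^{2Y}N(y)^{r-1}k(y)^{n-l}\,\hat\pi_y(\omega')^l\,L(i\omega'/y)\,\rho(y)\,dy.$$
Write out $\hat\pi_y^{\,l}$ and integrate first in $y$:
$$J_Y=\int_{(\eta Y,\infty)^l}\pi(db_1)\cdots\pi(db_l)\int_{\mathcal I}g(y)\,e^{-i\omega'B/y}\,\frac{dy}{y^2}.$$
Here $B=\sum b_i>\eta Y$, the range $\mathcal I=[Y,2Y]\cap[\max b_i,\,\min b_i/\eta)$ is an interval, and
$$g(y)=N(y)^{r-1}\rho(y)^{n-l+1}y^{n+2}L(i\omega'/y).$$

Since $N$ and $\rho$ are monotone, Proposition 2.2(iii) bounds both the supremum of $|g|$ and the total variation of $g$ on $[Y,2Y]$ by
$$CN(Y)^{r-1}\rho(Y)^{n-l+1}Y^{n+2}(Y/\omega)^q.$$
Integration by parts bounds the inner integral by $C/(\omega B)$ times this quantity. The outer measure has mass $\rho(\eta Y)^l$. Therefore
$$|J_Y|\le\frac C{\omega\eta}\,N(Y)^{r-1}c_Y^{\,n+1}\,(Y/\omega)^q.$$
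Summing by means of (2.9) and (2.10) gives $O(R)$. $\square$

### 2.3 The Lower Bound and Its Sharpness

We can now prove the main result.

**Theorem 2.2.** (i) *Assume (M) and (E), and suppose that $\Lambda$ is not $\alpha$-stable. Then for some integer $n\ge0$,*
$$\limsup_{\omega\to\infty}\ \omega^{\,n+(r+n)\alpha}\,\big|\Phi(i\omega)-\Phi^\circ(i\omega)\big|>0.\tag{2.15}$$

(ii) *Suppose in addition that $N(y)\sim cy^{-\alpha}$ as $y\to\infty$, with $c>0$, and that all negative moments of $S_1$ are finite. Then (2.15) holds for every $n$ with $c^{r+n}m(p_n)\ne m^\circ(p_n)$.*

(iii) *Under (M) alone, (1.1) holds for all $\lambda>0$ if and only if $\Lambda$ is $\alpha$-stable.*

**Remark 2.3.** We use two classical theorems.

The first is a consequence of the Phragmén–Lindelöf principle (Titchmarsh, 1939, Sect. 5.6). Let a function be continuous on $\mathcal H$, analytic inside, and of polynomial growth. If it tends to the same limit along both halves of the imaginary axis, then it tends to that limit along the positive real axis.

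The second is Wiener's Tauberian theorem (Bingham, Goldie and Teugels, 1987, Sect. 4.8). Let $G$ be bounded and measurable on $(0,\infty)$, and let $\kappa$ be integrable with $\int u^{is}\kappa(u)\,du\ne0$ for all real $s$. If $\int G(\lambda u)\kappa(u)\,du\to a\int\kappa$ as $\lambda\to\infty$, then the same holds for every integrable $\kappa$.

**Proof of Theorem 2.2:** *Step 1.* We show that if (2.15) fails for a given $n$, then
$$I_j(\lambda)\sim I_j^\circ(\lambda)\quad\text{as }\lambda\to+\infty,\qquad0\le j\le n.\tag{2.16}$$

First, $\lambda^{p_0}(\Phi(\lambda)-\Phi^\circ(\lambda))$ tends to 0 along the imaginary axis, and hence along the real axis. For real $\lambda\ge4$ we have $0\le A(y,\lambda)\le e^{-\lambda}N(y)$. So (2.5) gives $\Gamma(r)\Phi(\lambda)=I_0(\lambda)+O(e^{-\lambda})$, and likewise in the stable case. This proves (2.16) for $j=0$. Since $I_0(y)\ge L(1)N(y)^r/r$, it also gives $N(y)=O(y^{-\alpha})$.

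Now let $1\le j\le n$, and assume (2.16) for $j-1$. Choose $y_0$ with $N(y_0)>0$. Restricting the integral to $y\ge y_0$ shows that $L(\lambda/y_0)\le CI_{j-1}(\lambda)$, so $L(\lambda)=O(\lambda^{-p_{j-1}})$.

Proposition 2.3 now applies, with index $j$, to both $\Lambda$ and $\Lambda^\circ$. By (2.7) and the failure of (2.15), the two values of $W_j$ differ by $o(\omega^{j-n-p_n})$, which is $o(\omega^{-p_j})$. Hence $\lambda^{p_j}(I_j(\lambda)-I_j^\circ(\lambda))$ tends to 0 along the upper imaginary axis, and along the lower one by conjugation. The Phragmén–Lindelöf principle gives (2.16).

*Step 2.* Suppose that (2.16) holds and that all negative moments of $S_1$ are finite. Put
$$G_j(y)=\big(y^\alpha N(y)\big)^{r-1}\big(y^\alpha k(y)/\alpha\big)^{j+1}\mathbf 1_{\{y\ge1\}},\qquad\kappa_j(u)=u^{-p_j-1}L(1/u).$$
Then $G_j$ is bounded and $\int\kappa_j=\Gamma(p_j)m(p_j)$.

For $y\le1$ and $\lambda\ge4$ we have $L(\lambda/y)\le L(\lambda)^{1/2}e^{-\Theta(y)/4}$. The contribution of $y\le1$ to $I_j(\lambda)$ thus decays faster than every power of $\lambda$. Substituting $y=\lambda u$ in the rest, we obtain from (2.6) and (2.16)
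$$\int_0^\infty G_j(\lambda u)\,\kappa_j(u)\,du\longrightarrow\Gamma(p_j)\,m^\circ(p_j).\tag{2.17}$$

Take $\log y$ uniform on $[0,t]$. Let $(X_1,X_2)$ be a subsequential limit in law, as $t\to\infty$, of the bounded pair $(y^\alpha N(y),\,y^\alpha k(y)/\alpha)$. Average (2.17) over $\log\lambda\in[0,t]$ along this subsequence. A fixed shift $\log u$ does not affect the limiting average, so dominated convergence gives
$$\mathrm E\big(X_1^{r-1}X_2^{j+1}\big)\,m(p_j)=m^\circ(p_j).\tag{2.18}$$

If $N(y)\sim cy^{-\alpha}$, then $k(y)\sim c\alpha y^{-\alpha}$ by the monotone density theorem, and $X_1=X_2=c$. Taking $j=n$ in (2.18) proves (ii).

*Step 3.* To prove (i), suppose that (2.15) fails for every $n$. By Step 1, $L$ decays faster than every power. So all negative moments are finite, and (2.18) holds for all $j\ge0$. We do not yet know that $y^\alpha N(y)$ converges, and must exclude oscillation.

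Take $(X_1,X_2)$ independent of $S_1$, and define finite measures on $(0,\infty)$ by
$$\mu(B)=\mathrm E\big(X_1^{r-1}X_2\,S_1^{-r\alpha};\ X_2S_1^{-\alpha}\in B\big),\qquad\mu^\circ(B)=\mathrm E\big((S_1^\circ)^{-r\alpha};\ (S_1^\circ)^{-\alpha}\in B\big).$$
By (2.18) they have the same moments. By (2.1) the $j$th moment is at most $C^{j+1}j!$, so $\mu=\mu^\circ$. Integrating $x^{is}$ against both gives
$$\mathrm E\big(X_1^{r-1}X_2^{1+is}\big)\,m(p_0+i\alpha s)=m^\circ(p_0+i\alpha s),\qquad s\in\mathbb R.$$
The right side never vanishes, by (2.1). Therefore
$$\int_0^\infty u^{-is}\kappa_0(u)\,du=\Gamma(p_0+is)\,m(p_0+is)\ne0,\qquad s\in\mathbb R.$$

Apply Wiener's theorem to (2.17) with $j=0$, and use the new kernel $p_0u^{-p_0-1}\mathbf 1_{\{u>1\}}$. The result is
$$\lambda^{r\alpha}N(\lambda)^r\longrightarrow m^\circ(p_0)/m(p_0)=:c^r>0.$$
Hence $X_1=X_2=c$. Now $\mu=\mu^\circ$ says that $cS_1^{-\alpha}$ and $(S_1^\circ)^{-\alpha}$ have the same law after weighting by $x^r$. Thus $S_1\overset{\rm D}=c^{1/\alpha}S_1^\circ$, and $N(y)=cy^{-\alpha}$ for all $y$. This proves (i).

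Part (iii) follows from (i), because (1.1) implies (E). $\square$

No single value of $n$ serves for all $\Lambda$ in (2.15), and each of the exponents occurs.

**Theorem 2.3.** *For every integer $n\ge0$ there is a non-stable self-decomposable subordinator satisfying (M) and (E), with a smooth Lévy density equal to $\alpha x^{-\alpha-1}$ outside $[1,2]$, such that*
$$\lim_{\omega\to\infty}\ \omega^{\,n+(r+n)\alpha}\,\big|\Phi(i\omega)-\Phi^\circ(i\omega)\big|\in(0,\infty).$$

**Proof of Theorem 2.3:** Let $\rho=\rho^\circ+\sum_{l=0}^nt_lg_l$, where the $g_l$ are smooth with compact support in $(1,2)$. For small $t=(t_0,\dots,t_n)$ we have $\frac12\rho^\circ\le\rho\le2\rho^\circ$, and $x\rho(x)$ is decreasing. So the subordinator is self-decomposable and satisfies (M). It satisfies (E) because $\int_0^y(e^{sx/y}-1)\rho(x)\,dx\le CsN(y)$ for $0<s\le1$.

The formula $\Gamma(p)m(p)=\int_0^\infty\lambda^{p-1}L(\lambda)\,d\lambda$ shows that $m(p_j)$ is smooth in $t$. At $t=0$,
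$$\frac{\partial m(p_j)}{\partial t_l}=\int g_l(x)u_j(x)\,dx,\qquad u_j(x)=\frac1{\Gamma(p_j)}\int_0^\infty(e^{-\lambda x}-1)\,\lambda^{p_j-1}L^\circ(\lambda)\,d\lambda.$$
The functions $u_0,\dots,u_n$ are linearly independent on $(1,2)$. Indeed, a linear relation extends analytically to all $x>0$. Differentiation and Laplace inversion then turn it into a relation among the distinct powers $\lambda^{p_j}$.

We can therefore choose the $g_l$ to make the Jacobian invertible. The inverse function theorem supplies arbitrarily small $t$ with
$$m(p_j)=m^\circ(p_j)\quad(0\le j<n),\qquad m(p_n)\ne m^\circ(p_n).\tag{2.19}$$
For such $t$, $\rho$ differs from $\rho^\circ$ but agrees with it outside $[1,2]$, so it is not stable.

Put $a(\lambda)=\alpha\int_1^\infty e^{-\lambda x}x^{-\alpha-1}dx$, so that $|a(i\omega)|\sim\alpha/\omega$. For $y\ge2$ we have $N(y)=y^{-\alpha}$ and $A(y,\lambda)=y^{-\alpha}a(\lambda)$. Proposition 2.2(i) gives $|L(\lambda)|\le e^{-|\lambda|^\alpha/C}$ in the right half-plane. Using the stable expressions for $N$, $\rho$ and $A$ also on $y<2$ therefore changes (2.5) negligibly. The substitution $\nu=\omega/y$ then gives, up to a negligible error,
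$$\Gamma(r)\Phi(i\omega)=\alpha\,\omega^{-r\alpha}\int_0^\infty\nu^{r\alpha-1}L(i\nu)\exp\big(-\nu^\alpha\omega^{-\alpha}a(i\omega)\big)\,d\nu.$$

Expand the exponential $e^{-z}$ to order $n$, with remainder at most $|z|^{n+1}e^{|z|}$. Rotating the contour shows that $\int_0^\infty\nu^{p-1}L(i\nu)\,d\nu=i^{-p}\Gamma(p)m(p)$. Hence
$$\Phi(i\omega)=\frac\alpha{\Gamma(r)}\sum_{j=0}^n\frac{(-a(i\omega))^j}{j!}\,\frac{\Gamma(p_j)\,m(p_j)}{(i\omega)^{p_j}}+O\big(\omega^{-n-1-p_{n+1}}\big).\tag{2.20}$$
Subtract the same expansion for $\Phi^\circ$. By (2.19), the limit in the theorem equals
$$\frac{\alpha^{n+1}\Gamma(p_n)}{n!\,\Gamma(r)}\,\big|m(p_n)-m^\circ(p_n)\big|>0.\qquad\square$$

## 3 Discussion and Applications

The largest normalised jump after $r-1$ removals is $V_1^{(r-1)}=1/(1+{}^{(r)}T)$. By Theorem 2.2(iii), if a subordinator satisfying (M) gives this one component its $\mathrm{PD}_\alpha^{(r-1)}$ law, then the whole sequence has that law. This includes Kingman's untrimmed $\mathrm{PD}_\alpha$.

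A characterisation at a single time also yields a limit theorem along arbitrary sequences of times. The converse of Kevei and Mason (2014) needs no monotonicity, but assumes convergence along the whole family of times.

**Proposition 3.1.** *Assume (M). Let $(t_j)$ be any positive sequence, and define $b_j$ by $t_jN(b_j)=1$. If ${}^{(r)}S_{t_j}/\Delta S_{t_j}^{(r)}$ converges in distribution to the law (1.1), then $S_{t_j}/b_j$ converges in distribution to $S_1^\circ$.*

**Proof of Proposition 3.1:** The functions $f_j(v)=f(v/t_j)/b_j$ are convex and decreasing, with $f_j(1)=1$. Realise the ratio as
$$T_j=\sum_{i>r}f_j(\Gamma_i)/f_j(\Gamma_r).$$
Given $\Gamma_r=v$, it has mean $\tau_j(v)=\int_v^\infty f_j/f_j(v)$ and variance at most $\tau_j(v)$. Since $\tau_j\ge\tau_j(v)-1$ on $[v,v+1]$, tightness of $(T_j)$ implies that $\sup_j\tau_j(v)<\infty$ for each $v$.

From any subsequence, select a further one along which $f_j$ converges pointwise to some $f_\infty$ with values in $[0,\infty]$. We have
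$$\mathrm E(T_j\mid\Gamma_r,\Gamma_{r+1})=\big(1+\tau_j(\Gamma_{r+1})\big)\,f_j(\Gamma_{r+1})/f_j(\Gamma_r).$$
If $f_\infty$ took the value 0 or $\infty$, this would tend to 0 on an event of positive probability. The law (1.1) has no atom at 0, so $f_\infty$ is finite and positive. It is convex, and integrable at infinity by Fatou's lemma. It is therefore the inverse tail of an admissible measure satisfying (M).

We may assume that $\int_1^\infty f_j\to d+\int_1^\infty f_\infty$, with $d\ge0$. The sum of $f_j(\Gamma_i)$ over $\Gamma_i>v$ has variance at most $f_j(v)\int_v^\infty f_j$, whose limit is small for large $v$. Hence, in probability,
$$\sum_{i>r}f_j(\Gamma_i)\longrightarrow d+\sum_{i>r}f_\infty(\Gamma_i).$$
The limit of $T_j$ is thus at least $d/f_\infty(\Gamma_r)$. Since $vf_\infty(v)\to0$, it can have an exponential moment only if $d=0$.

Theorem 2.2(iii) now gives $f_\infty(v)=v^{-1/\alpha}$. Consequently $\sum_if_j(\Gamma_i)\to\sum_i\Gamma_i^{-1/\alpha}$ in probability, as required. $\square$

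We have not settled whether (M) can be dropped from Theorem 2.2(iii). Its main role is in Step 4 of Proposition 2.3, where it prevents irregularities of the Lévy density from masking the singularity at $n$. Theorem 2.1 needs no such condition, because it uses the law of the whole sequence.

## 4 Appendix: (2.20) agrees with (1.1)

We check the constants in the stable case. From (2.1),
$$\alpha\,\Gamma(p_j)\,m^\circ(p_j)=\Gamma(r+j)\,\Gamma(1-\alpha)^{-r-j}.$$
With $\lambda=i\omega$, the terms of (2.20) are therefore those of the binomial series
$$\sum_{j\ge0}\frac{\Gamma(r+j)}{\Gamma(r)\,j!}\,\frac{(-a(\lambda))^j}{\big(\Gamma(1-\alpha)\lambda^\alpha\big)^{r+j}}=\big(\Gamma(1-\alpha)\lambda^\alpha+a(\lambda)\big)^{-r},$$
which converges for large $\omega$. Splitting $\Psi^\circ(\lambda)=\Gamma(1-\alpha)\lambda^\alpha$ at $x=1$ gives
$$\Gamma(1-\alpha)\lambda^\alpha+a(\lambda)=1+\int_0^1(1-e^{-\lambda x})\,\alpha x^{-\alpha-1}dx,$$
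and (1.1) is recovered.
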